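# How Many Independence Tests Can Causal Discovery Save by Exploiting Temporal Structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohort data come with a partial temporal order, which the tiered PC (tPC) algorithm uses to skip conditional independence tests. We ask how many tests any algorithm can save when conditioning sets contain at most $m$ variables. We count oracle tests in the worst case over DAGs with $p$ nodes and in-degree at most $d$, where $d\ge2$ is fixed and $m\ge d$. If the complete temporal order is known, the optimal number is $\Theta(p^2+p\,(p/m^2)^{d-1})$, also for randomised algorithms. Thus the exponent of $p$ grows with $d$ until $m$ reaches about $\sqrt p$. For deterministic algorithms and tiers of roughly equal size $w\le p/m$, the second term is multiplied by $1+w/m$. For deterministic algorithms and fixed $m$, knowing $T$ tiers of roughly equal size saves a factor of order exactly $T$. Finally, correct tiers can do harm. We construct DAGs on which the oracle PC algorithm performs $O(p^6)$ tests and the oracle tPC algorithm performs $p^{\Omega(\log p)}$, and we show that the slowdown is at most quasi-polynomial.

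## 1 Introduction

Constraint-based causal discovery reconstructs a directed acyclic graph (DAG) from conditional independence tests [14]. In cohort studies the variables are measured in waves, or *tiers*, and no variable can cause one in an earlier tier. This knowledge orients edges [2], and it can also guide the search [12, 13]. Bang, Witte, Foraita and Didelez [1] study the tPC algorithm, in which a node draws its separating sets from its own and earlier tiers. They prove that it is sound, complete and order independent, and in their simulations it performs fewer tests than the PC algorithm. They raise the question of how tiers are used most efficiently. They also leave open whether the saving in tests persists in the later rounds of the algorithm.

Any answer depends on the *order* of the tests, that is, on the size of the conditioning sets. If the temporal order is complete and tests of any order are allowed, one test per pair suffices: we condition on the entire past [11]. Small samples rule this out. Fisher's $z$-test with $n$ observations has order at most $n-4$, and with discrete data the number of strata grows exponentially with the order. We therefore limit the order to $m$ and ask how many tests are needed.

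Existing bounds do not answer this question. Mokhtarian et al. [10] learn DAGs of in-degree $d$ with $O(p^2+pd^22^d)$ tests and give a nearly matching lower bound. Franquesa Monés et al. [5] obtain the bounds $p^{O(s)}$ and $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. Both algorithms may condition on almost all variables. Kocaoglu [6] characterises what tests of low order can identify. The closest lower bound is due to Korhonen et al. [7], for undirected graphs and bounded conditioning sets. Their construction hides an ordering of the nodes, which is the information that temporal structure supplies.

In this paper we give upper and lower bounds for oracle tests and fixed in-degree $d\ge2$. For deterministic algorithms they agree up to a constant when no tier has more than $m$ nodes, and when the tiers have roughly equal size at most $p/m$. For every tiered ordering they agree up to a factor $O(p)$. In particular, tests of bounded order must number $\Omega(p^d)$ even when the complete temporal order is known. In that setting the tPC algorithm can be improved by a factor of at most $O(p^2)$. We also answer the question about the later rounds: the tPC algorithm can perform superpolynomially more tests than the PC algorithm.

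Section 2 introduces the framework. Section 3 describes a new algorithm and the lower bounds. Section 4 compares the tPC and PC algorithms, and Section 5 discusses the results. The proofs are in Appendix A.

## 2 Basic Concepts

### 2.1 Graphs

Let $\mathcal D$ be a DAG on a set $\mathbf V$ of $p$ nodes, which we identify with the variables. We write $\mathrm{pa}(X)$ for the parents of $X$, and $\mathrm{an}(\mathbf U)$ for a set $\mathbf U$ together with its ancestors. The set is *ancestral* if $\mathrm{an}(\mathbf U)=\mathbf U$. The subgraph induced by $\mathbf U$ is $\mathcal D[\mathbf U]$. The *moral graph* is obtained by joining nodes with a common child and dropping all directions. The neighbours of $X$ in it form the *Markov blanket* $\mathrm{mb}(X)$.

We use two standard results.

* **Moralisation** [8]. A set $\mathbf S$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of $\mathcal D[\mathrm{an}(\{X,Y\}\cup\mathbf S)]$.
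* **Equivalence** [16]. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree.

It follows that $\mathrm{pa}(X)$ d-separates $X$ from its other non-descendants, and that $\mathrm{mb}(X)$ d-separates $X$ from all remaining nodes. If $X$ has no children, any set containing $\mathrm{pa}(X)$ d-separates $X$ from the nodes outside that set. If $\mathbf U$ is ancestral, d-separations within $\mathbf U$ depend only on $\mathcal D[\mathbf U]$, and replacing $\mathcal D[\mathbf U]$ by an equivalent DAG preserves the equivalence class of $\mathcal D$.

### 2.2 Constraint-based causal discovery

We assume causal sufficiency, the Markov property and faithfulness, and we consider oracle versions of all algorithms. A *test* $(X,Y,\mathbf S)$ therefore reports whether $\mathbf S$ d-separates $X$ and $Y$. Its order is $|\mathbf S|$.

By the PC algorithm we mean its order independent version, LMPC-stable [3]. It starts from the complete graph. In round $\ell=0,1,\dots$ it visits every ordered adjacent pair $(X,Y)$ and tries the sets of $\ell$ other nodes that were adjacent to $X$ at the start of the round. It removes the edge at the first independence. Afterwards it classifies each unshielded triple by trying all subsets of the neighbours of either endpoint, and it applies Meek's rules [9].

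### 2.3 Tiered background knowledge

A *tiered ordering* $\tau$ partitions $\mathbf V$ into tiers $\mathbf V_1,\dots,\mathbf V_T$, with $\tau(X)=t$ for $X\in\mathbf V_t$. It is *correct* for $\mathcal D$ if no edge points into an earlier tier. Its *width* $w$ is the size of the largest tier, so $w=1$ is a complete temporal order. We call $\tau$ *balanced* if every tier has at least $w/2$ nodes.

The target of causal discovery is the *tiered MPDAG* [2]. This partially directed graph represents the DAGs that are equivalent to $\mathcal D$ and for which $\tau$ is correct.

By the tPC algorithm we mean the tLMPC-stable algorithm of [1]. Wherever PC draws a conditioning set from the neighbours of $X$, tPC uses only neighbours $V$ with $\tau(V)\le\tau(X)$. It also skips triples whose status follows from $\tau$, and it orients the cross-tier edges.

**Definition 1 (Test complexity).** For $2\le d\le m$, consider deterministic adaptive algorithms that know $\tau$, $d$ and $m$ and use tests of order at most $m$. Require them to return the tiered MPDAG of every DAG of in-degree at most $d$ for which $\tau$ is correct. Then $Q_\tau(d,m)$ is the smallest worst-case number of tests of such an algorithm.

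Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on $d$.

## 3 The optimal number of tests

### 3.1 The tiered block algorithm

The algorithm processes the tiers in temporal order. Once the graph of the past is known, a past node with a small Markov blanket can be screened directly. Only $O(p/m)$ nodes have a blanket larger than $m$. These are searched in blocks of about $m/d$ nodes, which gives a second factor of $m$.

Taking separators from the graph learned so far is an idea used for ordered variables by de Campos and Huete [4]. Phase (III) adapts the recursive removal of variables of Mokhtarian et al. [10].

At the start of stage $t$ the algorithm holds a DAG $\mathcal H$ on the earlier tiers $\mathbf V_{<t}$.

**(I) Pool.** Let $\mathbf L$ contain $\mathbf V_t$ and every $A\in\mathbf V_{<t}$ with $|\mathrm{mb}_{\mathcal H}(A)|>m$. Add every other $A\in\mathbf V_{<t}$ that is dependent on some $B\in\mathbf V_t$ given $\mathrm{mb}_{\mathcal H}(A)$.

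**(II) Lists.** Fix a topological order of $\mathcal H$. For $B\in\mathbf V_t$, let $\mathbf L_B$ consist of $\mathbf V_t$ and the last $A\in\mathbf V_{<t}$, if any, that is dependent on $B$ given $\mathrm{pa}_{\mathcal H}(A)$. Cut $\mathbf L$ and $\mathbf L_B$ into as few blocks of size at most $\lfloor m/d\rfloor$ as possible. The *list* of $B$ consists of all unions of one block of $\mathbf L_B$ and at most $d-1$ blocks of $\mathbf L$.

**(III) Removal.** Set $\mathbf U=\mathbf V_{\le t}$ and put the nodes of $\mathbf V_t$ in a queue, kept without repetitions. While the queue is not empty, take out a node $B$ and proceed as follows.

* **(a)** Set $\mathbf C=\emptyset$ and place a pointer at the start of the list of $B$. For each $A\in\mathbf U\setminus\{B\}$, run through the sets $\mathbf S$ of the list from the pointer onwards, testing $A$ against $B$ given $(\mathbf S\cap\mathbf U)\setminus\{A,B\}$. At the first independence, move the pointer to that set and go to the next $A$. If there is none, add $A$ to $\mathbf C$ and leave the pointer in place. Reject $B$ as soon as $|\mathbf C|>d$.
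* **(b)** Reject $B$ if it is dependent on some node of $\mathbf U\setminus(\mathbf C\cup\{B\})$ given $\mathbf C$.
* **(c)** Reject $B$ if some test $(X,Y,\mathbf S)$ with $X\in\mathbf V_t$ and $B\in\{X,Y\}\cup\mathbf S\subseteq\mathbf C\cup\{B\}$ reports independence.
* **(d)** If $B$ was not rejected, record $\mathbf C$ as its parent set, delete $B$ from $\mathbf U$, and add $\mathbf C\cap\mathbf V_t$ to the queue.

**(IV) Update.** Add $\mathbf V_t$ and the recorded edges to $\mathcal H$. After the last stage, return the tiered MPDAG of $\mathcal H$.

**Proposition 1.** *Let $2\le d\le m$, let $\mathcal D$ have in-degree at most $d$, and let $\tau$ be a correct ordering of width $w$. The tiered block algorithm returns the tiered MPDAG of $\mathcal D$ after*
$$O\Big(p^2+p\Big(1+\frac wm\Big)\Big(1+\frac wm+\frac p{m^2}\Big)^{d-1}\Big)$$
*tests of order at most $m$. No test conditions on a node that is later than both of its endpoints.*

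The proof is in Appendix A.1.

### 3.2 Lower bounds

The search through blocks cannot be avoided, even when the whole graph of the past is known. The following example shows why.

**Example 1 (Accumulating exposures).** Let $p\ge200m^2$ and $k=\lfloor p/(2m+4)\rfloor$. List the nodes in an order that respects $\tau$. The first $k$ are *exposures* $A_1,\dots,A_k$. The next $k(m+1)$ form a chain $Z_1\to Z_2\to\cdots$, whose last node we call $Z_*$. The exposures act on the chain in rotation:
$$A_i\to Z_{jk+i}\qquad(1\le i\le k,\ 0\le j\le m).$$
The remaining nodes, at least $p/2$ of them, are *outcomes*. The parents of an outcome $B$ are $Z_*$ and an unknown set $\mathbf P_B$ of $d-1$ exposures.

The chain has $m+1$ disjoint segments, one for each $j$, and each segment is adjacent to every exposure. A set $\mathbf S$ of at most $m$ nodes misses some segment. Hence

$$\text{all exposures outside }\mathbf S\text{ are connected through the chain after }\mathbf S\text{ is deleted.}\tag{1}$$

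The whole chain consists of ancestors of $B$. By moralisation, $\mathbf S$ can separate an exposure from $B$ only if it contains all of $\mathbf P_B$. Blocking the chain at its end does not help, as this opens the colliders along it. $\circ$

**Proposition 2.** *For $2\le d\le m$ and every tiered ordering of width $w$,*
$$Q_\tau(d,m)=\Omega\Big(p^2+p\Big(\frac p{m^2}\Big)^{d-1}+\Big(\frac wm\Big)^d\Big).$$
*The bound also holds for randomised algorithms that find the skeleton with probability at least $2/3$.*

The proof is in Appendix A.2. The middle term is the new one. The first is known for deterministic algorithms [10], and the last follows from a counting argument of the kind used in [7].

When the order within a tier is unknown, the two sources of difficulty multiply. An outcome can have a hidden parent in its own tier, which must be found together with its hidden exposures.

**Proposition 3.** *For $2\le d\le m$ and every balanced ordering of width $w$,*
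$$Q_\tau(d,m)=\Omega\Big(p\cdot\frac{\min(w,\,p/m)}{m}\cdot\Big(\frac p{m^2}\Big)^{d-1}\Big).$$

The proof, in Appendix A.3, uses an adaptive adversary and applies to deterministic algorithms only.

### 3.3 The value of tiers

Comparing the three propositions gives our main result.

**Corollary 1.** *Fix $d\ge2$ and let $m\ge d$.*

1. *If $w\le m$, or if $\tau$ is balanced and $w\le p/m$, then*
$$Q_\tau(d,m)=\Theta\Big(p^2+p\Big(1+\frac wm\Big)\Big(\frac p{m^2}\Big)^{d-1}\Big).$$
2. *If $m$ is also fixed and $\tau$ is balanced with $T$ tiers, then $Q_\tau(d,m)=\Theta(p^{d+1}/T)$, with constants depending on $d$ and $m$.*
3. *For every $\tau$, put $x=1+w/m+p/m^2$. Then $Q_\tau(d,m)$ is $\Omega(x^d)$ and $O(p^2x^d)$.*

For $T$ equal tiers, $x$ has order $1+p/(m\min(m,T))$. Up to the factor $p^2$, the tiers therefore act like multiplying the permitted order by $\min(m,T)$. Without tiers, $x$ is bounded only if $m$ is proportional to $p$. With $\sqrt p$ tiers, order $\sqrt p$ suffices, and no finer ordering lowers this threshold.

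The lower bounds allow conditioning on the future, and the algorithm never does so. In the cases covered by parts 1 and 2, ignoring the future thus costs at most a constant factor in the worst case.

## 4 The tPC algorithm

Suppose that $w=1$ and the in-degree is at most $d$. After round $d$, the tPC algorithm has removed all false edges and every node has at most $d$ earlier neighbours. It therefore performs $O(p^{d+2})$ tests, all of order at most $d$. By Corollary 1, the optimum for any fixed order $m\ge d$ is $\Theta(p^d)$.

On individual graphs, however, tPC can be much slower than PC. Skipping a test may keep a false edge alive, and that edge enlarges the search in later rounds.

**Example 2 (Harmful tiers).** Let $d\ge6$ and $p\ge22d^2$. Let $k$ be the largest multiple of $d-5$ with $11k+2\le p$. Take $k$ exposures and $d-1$ chains that start at a common node $Z_0$. Every exposure *feeds* chains $1,\dots,4$ and one of the other $d-5$ chains, each of which is fed equally often.

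A chain fed by $A_1,\dots,A_n$ has its own nodes $C_1,\dots,C_n,Z_1,\dots,Z_n$ and the edges
$$A_i\to C_i\to Z_i,\qquad Z_{i-1}\to Z_i\qquad(1\le i\le n).$$
One outcome $B$ has as parents $Z_0$ and the last node of every chain. Any remaining nodes are isolated. The exposures form tier 1, and all other nodes form tier 2.

The PC algorithm separates an exposure from $B$ using its five children. The tPC algorithm may not take these from the neighbours of the exposure, since they are in a later tier. By round 5 they are no longer neighbours of $B$ either. All exposures then stay adjacent to $B$ until round $d$. $\circ$

**Proposition 4.** *Let $N_{\rm PC}$ and $N_{\rm tPC}$ be the numbers of tests performed by the two oracle algorithms.*

1. *The DAG of Example 2 has maximum degree $d$. With its two tiers, or any correct refinement of them,*
$$N_{\rm PC}=O(p^6+p\,2^d),\qquad N_{\rm tPC}\ge\Big(\frac p{12d}\Big)^d,$$
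*where the constant is absolute.*
2. *For every DAG with $p\ge2$ nodes and every correct $\tau$, we have $N_{\rm tPC}\le3\,p^{\,4+\log_2N_{\rm PC}}$.*
3. *Modify tPC so that the pair $(X,Y)$ may use all neighbours of $X$ in tiers up to $\max(\tau(X),\tau(Y))$. For every DAG and every correct $\tau$, its skeleton after each round equals that of PC.*

The proof is in Appendix A.4. Take $d=\lfloor c\log_2p\rfloor$ with a constant $c\ge5$. Then $N_{\rm PC}=O(p^{c+1})$, whereas $N_{\rm tPC}\ge p^{(c-o(1))\log_2p}$. Since $c$ can be arbitrarily large, the coefficient of $\log_2N_{\rm PC}$ in part 2 cannot be lowered.

Part 3 shows that the delay comes from restricting each endpoint to its own past. Excluding only the common future of the pair, a restriction of the kind used by Petersen et al. [12], causes no delay.

## 5 Discussion

We have bounded what temporal structure can save when conditioning sets must be small. For fixed in-degree and fixed order, $T$ balanced tiers save a deterministic algorithm a factor of order $T$. No tiered knowledge brings the number of tests below order $p^d$, even with randomisation. Larger gains require both more tiers and larger conditioning sets.

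These are worst-case counts of oracle tests. They do not contradict the average gains observed in [1], and they do not measure accuracy in finite samples. The graphs behind Propositions 2 and 3 have nodes with many children, and our constants grow quickly with $d$. We do not claim that the tiered block algorithm is order independent or robust to erroneous tests.

Two gaps remain. Outside the cases of Corollary 1, parts 1 and 2, our upper and lower bounds can differ by a factor $O(p)$. We also do not know whether randomised algorithms can beat Proposition 3.

## Appendix

## A Proofs

### A.1 Proof of Proposition 1

We show by induction that, at the start of stage $t$, the DAG $\mathcal H$ is equivalent to $\mathcal D[\mathbf V_{<t}]$, has in-degree at most $d$, and respects $\tau$. Let $\mathcal G$ be $\mathcal D[\mathbf V_{\le t}]$ with the subgraph on $\mathbf V_{<t}$ replaced by $\mathcal H$. Both sets are ancestral, so $\mathcal G$ answers all tests of stage $t$. Its in-degree is at most $d$.

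**Phase (I).** Let $A\in\mathbf V_{<t}$ have $|\mathrm{mb}_{\mathcal H}(A)|\le m$. If $A$ has a child in $\mathbf V_t$, it is dependent on that child and enters $\mathbf L$. Otherwise $\mathrm{mb}_{\mathcal G}(A)=\mathrm{mb}_{\mathcal H}(A)$, and $A$ does not enter $\mathbf L$. Hence $\mathbf L$ contains all parents of nodes in $\mathbf V_t$. The moral graph of $\mathcal H$ has at most $p\binom{d+1}2$ edges, so
$$|\mathbf L|\le w+dw+d(d+1)p/m.$$

**Phase (II).** A node $A$ is dependent on $B$ given $\mathrm{pa}_{\mathcal H}(A)$ exactly when it is an ancestor of $B$ in $\mathcal G$. If $B$ has parents but none in $\mathbf V_t$, its last ancestor in $\mathbf V_{<t}$ is a parent. So if $B$ has any parent, it has one in $\mathbf L_B$. It follows that some set in the list of $B$ contains $\mathrm{pa}_{\mathcal G}(B)$. Every set has at most $m$ nodes. Since $\lfloor m/d\rfloor\ge m/(2d)$, each list has length at most
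$$r=O\big((1+w/m)(1+w/m+p/m^2)^{d-1}\big).$$

**Phase (III) is sound.** Let $\mathcal G_{\mathbf U}$ consist of $\mathcal G[\mathbf U]$ and the deleted nodes with their recorded parents. We claim that it is always equivalent to $\mathcal G$. This holds initially. While it holds, tests within $\mathbf U$ are answered by $\mathcal G[\mathbf U]$, because $\mathbf U$ is ancestral in $\mathcal G_{\mathbf U}$.

Suppose that $B$ is accepted, and work in $\mathcal G[\mathbf U]$. By (b), $\mathbf C$ contains every node adjacent to $B$. It then also contains every other parent of a child of $B$, since that child is in $\mathbf C$. Thus $\mathrm{mb}(B)\subseteq\mathbf C$.

Suppose that $Y\in\mathbf C$ is not adjacent to $B$. A common child of $B$ and $Y$ cannot lie in $\mathrm{an}(\{B,Y\})$, so $B$ and $Y$ are not adjacent in the moral graph on this set. The neighbours of $B$ in that graph form a subset of $\mathbf C\setminus\{Y\}$ that d-separates them. This contradicts (c). Hence $\mathbf C=\mathrm{mb}(B)$ is exactly the set of nodes adjacent to $B$, and $B$ is not an endpoint of a v-structure.

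Now suppose that $X,Y\in\mathbf C$ are non-adjacent and are not both parents of $B$. Name them so that $X$ is a child of $B$ and $Y$ is not a descendant of $X$. Then $X\in\mathbf V_t$, the set $\mathrm{pa}(X)$ d-separates $X$ and $Y$, and $B\in\mathrm{pa}(X)\subseteq\mathbf C\cup\{B\}$. This again contradicts (c). So every unshielded triple centred at $B$ is a v-structure.

Turning all edges at $B$ towards $B$ therefore preserves the skeleton and the v-structures. It creates no cycle, as $B$ then has no children. This proves the claim for $\mathbf U\setminus\{B\}$.

**Phase (III) deletes the whole tier.** Let $B\in\mathbf V_t\cap\mathbf U$ have no children in $\mathcal G[\mathbf U]$. A listed set containing its parents gives independence for every non-parent, so the pointer never passes that set. Parents never give independence. Thus (a) returns the parent set of $B$ in $\mathcal G[\mathbf U]$, and (b) is passed. In (c), the endpoints are adjacent or have their common child $B$ in the conditioning set. So $B$ is accepted.

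A rejected node therefore has a child in $\mathbf U$, and it returns to the queue when that child is deleted. If $\mathbf V_t\cap\mathbf U$ is not empty, it contains a node without children in $\mathcal G[\mathbf U]$, and that node is in the queue. So the phase ends with $\mathbf U=\mathbf V_{<t}$. The new $\mathcal H$ is $\mathcal G_{\mathbf U}$, which completes the induction.

**Number of tests.** Phases (I) and (II) use at most $2p|\mathbf V_t|$ tests. Each deletion adds at most $d$ nodes to the queue, so at most $(d+1)|\mathbf V_t|$ nodes are taken out.

In (a), a node added to $\mathbf C$ costs at most $r$ tests. Any other node costs one test plus the advance of the pointer. So (a) uses at most $p+(d+2)r$ tests, while (b) uses at most $p$ and (c) uses $O(1)$. The total over all stages is $O(p^2+pr)$. Every test of stage $t$ has order at most $m$, lies within $\mathbf V_{\le t}$, and has an endpoint in $\mathbf V_t$. $\square$

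### A.2 Proof of Proposition 2

Consider an algorithm that makes at most $Q$ tests and succeeds with probability at least $2/3$.

**First term.** The empty DAG and a DAG with a single edge differ only in tests whose endpoints are those of the edge. On the empty DAG, each pair must therefore be tested with probability at least $1/3$. Hence $Q\ge\binom p2/3$.

**Third term.** We may assume $w\ge2m$. Choose a uniformly random $d$-subset $\mathbf P$ of a largest tier. Put a complete DAG on $\mathbf P$, make $\mathbf P$ the parent set of every other node of the tier, and leave all other nodes isolated. The skeleton determines $\mathbf P$. Two nodes of the tier are d-separated by $\mathbf S$ exactly when $\mathbf P\subseteq\mathbf S$.

Fix the random choices of the algorithm, and follow the run in which all tests between nodes of this tier report dependence. This is the true run unless one of its conditioning sets contains $\mathbf P$, and its output is correct for at most one $\mathbf P$. So
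$$\frac23\le\frac{Q\binom md+1}{\binom wd}\le(Q+1)\Big(\frac mw\Big)^d.$$

**Second term.** If $p<200m^2$, this term is $O(p)$. Otherwise use Example 1, where $k\ge p/(5m)\ge40m$. Put
$$R=\binom k{d-1}\Big/\binom m{d-1}\ \ge\ \Big(\frac km\Big)^{d-1}\ge\Big(\frac p{5m^2}\Big)^{d-1}\ge40.\tag{2}$$
Let $n\ge p/2$ be the number of outcomes, and choose the sets $\mathbf P_B$ independently and uniformly. Say that $\mathbf S$ *covers* $B$ if $\mathbf P_B\subseteq\mathbf S$.

A test involving no outcome has a known answer. For any other test, the relevant moral graph consists of the moral graph of the exposures and the chain, together with a clique on $\{B,Z_*\}\cup\mathbf P_B$ for each outcome $B$ involved. Delete $\mathbf S$. By (1), the remaining exposures lie in one component. A covered outcome contributes at most the edge $B-Z_*$. An uncovered one also attaches $B$ and $Z_*$, where not deleted, to that component.

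The answer thus depends only on which endpoints are covered and on whether all outcomes in $\mathbf S$ are covered. It can be found by asking *questions* "does $\mathbf S$ cover $B$?" with at most three negative replies, since the scan of $\mathbf S$ can stop at the first one. After a positive reply we reveal $\mathbf P_B$ and ask nothing more about $B$.

At the end we ask one more question for each unrevealed $B$, using its exposure neighbours in the output if there are $d-1$ of them. There are at most $3Q+n$ questions in total. If the output is correct, every outcome receives a positive reply.

Call a question about $B$ *early* if fewer than $R/2$ negative replies about $B$ precede it. Given the history, an unrevealed $\mathbf P_B$ is uniform on the sets not yet excluded. Each negative reply excludes at most $\binom m{d-1}$ sets. So an early question is answered positively with probability at most $2/R$.

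Suppose $Q\le nR/24$. The expected number of early positive replies is at most $2(3Q+n)/R\le n/3$. At most $6Q/R\le n/4$ positive replies are not early, so success requires at least $3n/4$ early ones. By Markov's inequality, this has probability at most $4/9$. Hence $Q>nR/24\ge pR/48$. $\square$

### A.3 Proof of Proposition 3

We may assume $p\ge200m^2$ and
$$g:=\min(\lfloor w/4\rfloor,k)\ge256m,$$
since otherwise Proposition 2 gives the claim. Here $k$ is as in Example 1, and $R$ is as in (2). Note that $1/R\le m/g$. Put
$$\theta=\Big\lfloor\frac{gR}{256m}\Big\rfloor,\qquad \eta=\frac{\theta m}{gR}\le\frac1{256}.$$
We show that $\Omega(p\theta)$ tests are needed.

**The graphs.** Keep the exposures and the chain of Example 1. From the outcomes, form as many disjoint *groups* of $g$ nodes as possible, each within one tier. The outcomes fill whole tiers, each of size at least $2g$, and part of at most one more. So the groups contain at least $(p/2-g)/2\ge p/8$ nodes. All other outcomes are isolated.

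Each node $V$ of a group will have as parents a set $\mathbf P_V$ of $d-1$ exposures and one *predecessor*. An adversary chooses these gradually. A node is *free* until its parents are chosen, and *fixed* afterwards. Nodes outside the groups are fixed from the start.

In each group the adversary builds a path $Z_*=\rho_0\to\rho_1\to\cdots$ and attaches leaves to $\rho_1,\rho_2,\dots$. The current end of the path is the *root* of the group. The predecessor of a currently free node will be the current root or another currently free node of its group. The final DAG has in-degree at most $d$, and $\tau$ is correct for it.

**The answers.** Consider a test $(X,Y,\mathbf S)$. If it involves no free node, its answer is already determined. Otherwise, call the free nodes involved and the roots of their groups *active*. Let $M_0$ be the moral graph on the ancestors of the active roots and of the fixed nodes involved. It contains the exposures and the chain.

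Form $\Gamma$ from $M_0$ by adding the active free nodes, joining every active node to every exposure, and deleting $\mathbf S$. Call the added edges *virtual*. The adversary reports dependence exactly when $X$ and $Y$ are connected in $\Gamma$.

If this connection needs a virtual edge, take for each endpoint a shortest path in $\Gamma$ to an exposure. Only its last edge can be virtual. If it is, that edge starts either at the endpoint itself, which is a free node $W$, or at a root. In the latter case, let $W$ be an active free node of a group with that root. Record the *probe* $(W,\mathbf S)$ in the group of $W$, and call it a probe *on* $W$. A test yields at most two probes, and at most one on any node.

All answers are correct for the final DAG provided that the following holds.

> **(G)** Let $(W,\mathbf S)$ be a probe recorded when the root of its group was $\rho$. Delete $\mathbf S$ from the moral graph on $\mathrm{an}(W)$. Then each of $W$ and $\rho$, unless deleted, is connected to an exposure.

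Indeed, (G) and (1) turn a connection in $\Gamma$ into a connection in the true moral graph of the test. Conversely, take a path from $X$ to $Y$ in the true moral graph that avoids $\mathbf S$. If it lies in $M_0$, it lies in $\Gamma$. Otherwise, each endpoint is either free or is joined within $M_0$, avoiding $\mathbf S$, to an exposure or an active root. This is because these are the only nodes of $M_0$ that meet the additional edges. Both endpoints are then connected to exposures in $\Gamma$, and hence to each other by (1).

**Extending the path.** From now on we work in one group. A probe $(W,\mathbf S)$ *covers* $V$ if $\mathbf P_V\subseteq\mathbf S$. It *touches* $V$ if it covers $V$ or $V\in\mathbf S\cup\{W\}$. By convention, every probe touches $Z_*$.

Period $j$ is the time during which the root is $\rho_{j-1}$. The schedule below ensures that there are always at least $g/2$ free nodes when the path is extended. It also ensures at most $2\theta$ probes per period, at most $\theta$ on each free node, and at most $\theta g/4$ in total.

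At the end of period $j$, a free node $V$ with a set $\mathbf P_V$ is *admissible* as $\rho_j$ if:

1. no probe on $V$ both covers $V$ and touches $\rho_{j-1}$;
2. no probe $(W,\mathbf S)$ of period $j$ covers $V$ and has $V\in\mathbf S\cup\{W\}$;
3. no probe of period $j-1$ covers both $\rho_{j-1}$ and $V$;
4. at most $16\theta m$ probes so far touch $V$, and at most $32\theta/R$ probes of period $j$ cover $V$.

We say that $(V,\mathbf P_V)$ *can adopt* a free node $W\ne V$ if, for at least half of the choices of $\mathbf P_W$, no probe on $W$ both covers $W$ and touches $V$. To adopt $W$ is to make it a leaf with predecessor $V$ and such a set $\mathbf P_W$.

*Claim. For every non-empty set of free nodes, some admissible pair can adopt at least half of them.*

Choose $V$ and $\mathbf P_V$ independently and uniformly. A given probe $(W,\mathbf S)$ covers $V$ with probability at most $1/R$. Independently, $V\in\mathbf S\cup\{W\}$ with probability at most $2(m+1)/g\le3m/g$. So the probe touches $V$ with probability at most $4m/g$.

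By condition 4 at the previous step, at most $16\theta m+2\theta\le17\theta m$ probes touch $\rho_{j-1}$. This bound also holds for $j=1$, when condition 3 is vacuous. Conditions 1, 2 and 3 thus fail with probabilities at most
$$17\theta m\cdot\frac2{gR}=34\eta,\qquad 2\theta\cdot\frac{3m}{gR}=6\eta,\qquad\frac{32\theta}{R^2}\le32\eta.$$
The two counts in condition 4 have expectations at most $\theta m$ and $2\theta/R$. So condition 4 fails with probability at most $1/8$.

Fix a free node $W$, and choose $\mathbf P_W$ uniformly as well. The probability that some probe on $W$ covers $W$ and touches $V$ is at most $\theta\cdot4m/(gR)=4\eta$. By Markov's inequality, $(V,\mathbf P_V)$ cannot adopt $W$ with probability at most $8\eta+2/g$, where $2/g\le1/16$ accounts for $V=W$.

These bounds sum to at most $80\eta+3/16\le1/2$. Averaging over the given set of nodes $W$ proves the claim.

**The schedule.** After each test, the adversary repeats the following step for as long as the current period has at least $\theta$ probes or some free node has $\theta$ probes on it. It takes a free node $W$ with the most probes, ends the period with an admissible pair that can adopt $W$, and adopts $W$.

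After $h=\lfloor g/8\rfloor$ such steps, or when the algorithm stops, the adversary *closes* the group. It repeatedly extends the path by applying the claim to the free nodes that have no designated adopter yet. Each new path node becomes the designated adopter of those it can adopt. They stay free for the moment. After at most $\log_2g+1$ extensions, every node still free has a designated adopter, and all of them are adopted. No probes arrive during closing.

Before these final adoptions, at most $2h+\log_2g+1\le g/2$ nodes of the group are fixed. The bounds on the numbers of probes follow from the rule for ending a period. So the conditions assumed in the claim hold throughout.

**Verification of (G).** Let $(W,\mathbf S)$ be a probe of period $j$. By condition 1 or the adoption rule, it does not both cover $W$ and touch the predecessor of $W$. So either $W$ has an exposure parent outside $\mathbf S$, or its predecessor is outside $\mathbf S$ and has one. This gives (G) for $W$.

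Now consider the root $\rho_{j-1}$. The node $W$ is $\rho_j$ or a descendant of it. If $\rho_j$ is not covered, then $\rho_{j-1}$ is joined in the moral graph to an exposure in $\mathbf P_{\rho_j}\setminus\mathbf S$.

If $\rho_j$ is covered, condition 2 gives $\rho_j\notin\mathbf S\cup\{W\}$. The next node on the path to $W$ is then $\rho_{j+1}$, or it is $W$ as a leaf of $\rho_j$. It is not covered, by condition 3 or the adoption rule respectively. So $\rho_{j-1}$ is connected through $\rho_j$ to an exposure outside $\mathbf S$. This proves (G).

**Counting.** Suppose that the algorithm stops while some group is open. Closing that group adopts at least one leaf, which has at least two permitted exposure sets. Two DAGs with different skeletons then agree with all answers. A correct algorithm must therefore force $h$ steps in every group.

Each step accounts for at least $\theta$ probes, either those of its period or those on its adopted node. No probe is counted more than twice. There are at least $p/(8g)$ groups and at most two probes per test, so the number of tests is at least
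$$\frac12\cdot\frac p{8g}\cdot\frac{h\theta}2=\Omega\Big(\frac{p\,gR}m\Big).$$
Since $g=\Omega(\min(w,p/m))$, the proposition follows from (2). $\square$

### A.4 Proof of Proposition 4

**Part 1.** We have $k\ge p/11-d\ge p/12$, so every chain is fed by at least $k/(d-5)\ge d$ exposures. The nodes $B$ and $Z_0$ have degree $d$, and all others have degree at most 5.

Every node other than $B$ has at most two parents. Both algorithms therefore remove all false edges not involving $B$ by the end of round 2. Edges at isolated nodes disappear in round 0.

All remaining nodes are ancestors of $B$. So tests with endpoint $B$ are decided in the full moral graph, and tPC may use all current neighbours of $B$. The moral graph consists of the edges $A_i-C_i$, the triangles $\{Z_{i-1},C_i,Z_i\}$, and a clique on $B$ and its parents. In it:

* Each $C_i$ has three internally disjoint paths to $B$. They run backwards along its chain, forwards along its chain, and through $A_i$ and forwards along another chain. It is separated from $B$ by $\{Z_{i-1},Z_i,A_i\}$.
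* Each $Z_i$ with $0<i<n$ has four such paths. Two run along its chain. The others run through $C_i,A_i$ and through $C_{i+1},A_{i+1}$, and then forwards along two other chains. It is separated from $B$ by $\{Z_{i-1},Z_{i+1},A_i,A_{i+1}\}$.
* Each exposure has five such paths, one along each chain it feeds. It is separated from $B$ by its five children.

The edges from these three kinds of nodes to $B$ cannot be removed before rounds 3, 4 and 5, respectively. So the first two separators consist of neighbours of $B$ at the start of rounds 3 and 4. After round 4, in both algorithms, $B$ is adjacent exactly to its parents and the exposures.

The PC algorithm removes the remaining false edges in round 5, using the children of each exposure. Rounds 0 to 2 cost $O(p^4)$ tests. Sets drawn from the neighbours of $B$ in rounds 3 to 5 cost $O(p^6)$. All other skeleton tests number $O(p+d2^d)$. There are $O(p+d^2)=O(p)$ unshielded triples, each costing at most $2^{d+1}$ tests. This gives the bound on $N_{\rm PC}$.

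In tPC, an exposure $A$ may condition only on other exposures. After round 4, every test of $A$ against $B$ therefore uses a set $\mathbf S$ of exposures and parents of $B$. Suppose $|\mathbf S|<d$.

Call the nodes $C_1,\dots,C_n,Z_1,\dots,Z_{n-1}$ of a chain its *interior*. Each interior is connected in the moral graph and avoids $\mathbf S$. Some parent of $B$ lies outside $\mathbf S$, and it is adjacent to the interior of some chain $j$. Some exposure $A'\notin\mathbf S$ feeds that chain. Then $A$ reaches $B$ through the interior of chain 1, the node $A'$, the interior of chain $j$, and that parent.

So no exposure is separated from $B$ before round $d$. In round $d-1$, every exposure is tested against $B$ given every set of $d-1$ other exposures. This takes
$$k\binom{k-1}{d-1}\ge\binom kd\ge\Big(\frac p{12d}\Big)^d$$
tests.

**Part 2.** Let $\Delta$ be the maximum degree. For an edge at a node of degree $\Delta$, the PC algorithm tries all $2^{\Delta-1}$ subsets of that node's other true neighbours. Hence $\Delta\le1+\log_2N_{\rm PC}$, which also holds if $\Delta=0$.

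The tPC algorithm has removed every false edge after round $\Delta$, so it makes no test of higher order. Its skeleton phase uses at most $p^{\Delta+2}$ tests, and its triples use at most $p^32^{\Delta+1}$. The sum is at most $3p^{\Delta+3}$.

**Part 3.** Suppose that the skeletons agree at the start of round $\ell$. The modified algorithm only tries sets available to PC, so it removes no additional edge.

Conversely, suppose that PC removes $X-Y$ in this round using a set $\mathbf S$ of neighbours of $X$. By moralisation, $\mathbf S'=\mathbf S\cap\mathrm{an}(\{X,Y\})$ also d-separates $X$ and $Y$, as observed in [15]. If $\mathbf S'$ were smaller than $\mathbf S$, then PC would have removed the edge in an earlier round. So $\mathbf S$ consists of ancestors of $X$ or $Y$. It is therefore available to the modified algorithm, which removes the edge as well. $\square$
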